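# Discrete Sampling: When Does the Clique Number of a Difference Graph Divide $N$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a set of columns of the $N\times N$ discrete Fourier matrix. The largest number of mutually orthogonal rows in the resulting submatrix is the clique number of a difference graph. Siripuram, Wu and Osgood conjectured that this number always divides $N$. We determine all $N$ for which the conjecture holds. It fails first at $N=60$, and it fails whenever $N$ has four or more distinct prime factors. We also show that, as $N$ ranges over the integers $2^a3^b$, the clique number takes every positive integer value except $5$.

**Index Terms:** Discrete Fourier transforms, idempotents, GCD-graphs, clique number.

## I. Introduction

This paper is about the following question.

- If only some columns of the $N\times N$ Fourier matrix are kept, how many of the shortened rows can be mutually orthogonal?

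For example, let $N=60$. Keep the columns indexed by the multiples of $6$ and by
$$4,8,10,11,13,17,25,26,28,29,32,37,40,41,44,49,52,53,55,56.$$
Rows $0,6,18,20,40,42,54$ are then mutually orthogonal, and no eight rows are (Section III). The answer here is $7$, which is coprime to $N$. For a prime power $N$, by contrast, the answer always divides $N$. We find exactly how far that property extends.

### A. Difference graphs and the main results

Let $\omega_N=e^{2\pi i/N}$. A set of frequencies $\mathcal J\subseteq\mathbb Z_N$ determines the convolution idempotent
$$h(x)=\frac1N\sum_{j\in\mathcal J}\omega_N^{jx}.$$
Its *difference graph* has vertex set $\mathbb Z_N$, with distinct $x,x'$ adjacent when $h(x-x')=0$. A clique is a set of rows that are mutually orthogonal on the columns $\mathcal J$. A clique of size $|\mathcal J|$ gives an orthogonal interpolating basis for the signals with frequencies in $\mathcal J$.

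Siripuram, Wu and Osgood [1] introduced these graphs. They showed that the clique number is a power of $p$ when $N$ is a power of the prime $p$. They conjectured that, for every $N$ and every idempotent, the clique number divides $N$ [1, Conjecture 2].

Throughout, $p,q,r$ denote distinct primes.

**Theorem 1.** *Let $N\ge2$. The clique number of every difference graph on $\mathbb Z_N$ divides $N$ if and only if $N$ has one of the following forms:*

- *(a) $p^a$;*
- *(b) $p^aq$ with $q<2p$;*
- *(c) $p^2q$ or $pqr$;*
- *(d) $p^2q^2$ with $p<q<2p$;*
- *(e) $p^3q$, where $p=2$ or $q=p^3-(p-1)^2$.*

The least integer missing from the list is $60$. The answer depends on the primes as well as their exponents. For $N=27q$, for instance, the conjecture holds exactly when $q$ is $2$, $5$ or $23$.

One might hope that a weaker arithmetic restriction survives, such as a bound on the prime factors of the clique number in terms of those of $N$. The two smallest primes already rule this out.

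**Theorem 2.** *A positive integer $k$ is the clique number of a difference graph on $\mathbb Z_N$, for some $N=2^a3^b$, if and only if $k\ne5$.*

Section II constructs idempotents with prescribed zeros. Sections III and IV prove the two directions of Theorem 1, and Section V proves Theorem 2. None of the proofs uses a computer search.

### B. Related work

Difference graphs are GCD-graphs, meaning that adjacency depends only on $\gcd(x-x',N)$. Klotz and Sander [2] raised the divisibility question for this larger class. Bašić and Ilić [3] proved divisibility for graphs defined by at most two divisors. They also gave counterexamples of orders $20$ and $30$, with clique numbers $6$ and $7$, and extended them to larger orders with the same clique numbers. Those two graphs are the cases $(2,2,5)$ and $(2,3,5)$ of Lemma 4 below, which is modeled on them.

A GCD-graph need not come from an idempotent. It is reported in [1] that a counterexample of order $20$ does not, and the conjecture is left open there. Our arguments also settle the question of [2] for every $N$.

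**Corollary 1.** *Let $N\ge 2$. The clique number of every GCD-graph on $\mathbb Z_N$ divides $N$ if and only if $N$ has form (a) or (b).*

For prime powers $N$, idempotents with prescribed zeros are described in [4]. Sets and multisets with prescribed cyclotomic divisors are studied in [5]. Spreading a multiset into a set in a larger group is a standard device [5, Section 2.1]. We need a version that controls the larger group and creates no further zeros. Lemma 1 belongs to the classical theory of vanishing sums of roots of unity [6], [7].

## II. Idempotents with a Prescribed Zero-set

It is convenient to record orders of elements instead of greatest common divisors. Let $S$ be a set of divisors of $N$, all greater than $1$. The graph $\mathfrak G_N(S)$ joins $x$ and $x'$ when the order of $x-x'$ lies in $S$. These are exactly the GCD-graphs.

For $d\mid N$, let $\mu(d)$ be the clique number of the subgraph induced on the subgroup of order $d$, or on any of its cosets. Put $\mu=\mu(N)$. We use two elementary observations repeatedly.

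- **(O1)** If any two points of a set agree under at least one of two maps $f,g$, then $f$ or $g$ is constant on the set. Indeed, if $f(u)\ne f(v)$, then every point differs from $u$ or $v$ under $f$, and so has $g$-value $g(u)=g(v)$.
- **(O2)** Let $d\mid N$. If $S$ contains all divisors of $N$ that do not divide $d$, then $\mu=(N/d)\mu(d)$. If it contains none of them, then $\mu=\mu(d)$.

For $w:\mathbb Z_N\to\mathbb Z$ and $s\mid N$, put
$$\hat w(s)=\sum_x w(x)\omega_s^x,\qquad S(w)=\{s: s\mid N,\ s>1,\ \hat w(s)=0\}.$$
Cyclotomic polynomials are irreducible, so the vanishing of $\hat w(s)$ can be tested with any character of order $s$. Writing $S(\mathcal J)=S(1_{\mathcal J})$, the difference graph of $\mathcal J$ is therefore $\mathfrak G_N(S(\mathcal J))$. We say that $S$ is *realized in* $\mathbb Z_N$ if $S=S(\mathcal J)$ for some $\mathcal J\subseteq \mathbb Z_N$.

Let $N=p^an$ with $p\nmid n$, and identify $\mathbb Z_N$ with $\mathbb Z_{p^a}\times\mathbb Z_n$. For $0\le i\le a$, the *slices of level $i$* are the functions
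$$w_{i,u}(y)=\sum_{x\equiv u\ (p^i)}w(x,y),\qquad u\in\mathbb Z_{p^i}.$$
Slices of level $i\ge1$ whose indices agree modulo $p^{i-1}$ are *siblings*. The sum of a family of $p$ siblings is their *parent*, a slice of level $i-1$.

**Lemma 1.** *Let $1\le i\le a$ and $d\mid n$. Then $p^id\in S(w)$ if and only if $\hat g(d)=0$ for every difference $g$ of two siblings of level $i$.*

The proof is in the Appendix. In particular, $p^i\in S(w)$ exactly when siblings of level $i$ have equal sums. All the orders $p^id$ with $1<d\mid n$ lie in $S(w)$ exactly when these siblings differ by constants.

### A. From weights to idempotents

Write $\delta_u$ for the indicator of the point $u$.

**Lemma 2.** *Let $w$ be a nonnegative integer function on $\mathbb Z_M$.*

*(i) Let $\ell$ be an odd prime and $j\ge1$. If $w\le\ell^j$ and $w$ takes the value $1$, then $S(w)$ is realized in $\mathbb Z_{\ell^jM}$.*

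*(ii) Let $w\le2$ and $M=2^{a-1}n$ with $n$ odd. Suppose that for some $u$ there is a function $\varepsilon:\mathbb Z_n\to\{0,\pm1\}$ whose support is $\{y:w(u,y)=1\}$ and which has $\hat\varepsilon(d)\ne0$ for all $d\mid n$. Then $S(w)$ is realized in $\mathbb Z_{2M}$. The hypothesis holds if $w(u,\cdot)\equiv1$ for some $u$.*

*Proof.* (i) Write $\ell M=\ell^an$ with $\ell\nmid n$, and put $t=\ell^{j-1}$. Define $w'$ on $\mathbb Z_{\ell M}$ by splitting each value $w(u,y)$, $0\le u<\ell^{a-1}$, into $\ell$ summands
$$v_b=w'(u+b\ell^{a-1},y)\in\{0,\dots,t\},\qquad 0\le b<\ell.$$
At one point where $w=1$, use $(1,0,\dots,0)$. At every other point choose $v_0=v_1$. This is possible because $\ell\ge3$, so every integer in $[0,\ell t]$ has the form $2v_0+v_2+\dots+v_{\ell-1}$.

The transform at orders dividing $M$ is unchanged. Two siblings of level $a$ differ by a delta function, so by Lemma 1 no order $\ell^ad$ lies in $S(w')$. Thus $S(w')=S(w)$. Also $w'\le t$, and $w'$ takes the value $1$. After $j$ such steps we reach an indicator function.

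(ii) Split each value into two summands from $\{0,1\}$, in such a way that the two siblings above $u$ differ by $\varepsilon$. Lemma 1 again excludes new zeros. For the last assertion take $\varepsilon=1-2\delta_0$, whose transform takes the values $n-2$ and $-2$. ∎

**Corollary 2.** *Every set $S$ of divisors of $M$ greater than $1$ is realized in $\mathbb Z_{3^jM}$ for some $j$.*

*Proof.* The polynomial $\prod_{s\in S}\Phi_s$ has degree less than $M$, and its coefficient function $g$ has $S(g)=S$. Apply Lemma 2(i) to $w=g+1-\min g$. ∎

By (O2), these constructions leave the clique number unchanged. The next one multiplies it.

**Lemma 3.** *If a difference graph on $\mathbb Z_N$ has clique number $\mu$, then for every $t\ge 1$ some difference graph on $\mathbb Z_{tN}$ has clique number $t\mu$. The same holds for GCD-graphs.*

*Proof.* Add to $S$ all divisors of $tN$ that do not divide $N$, and use (O2). If $S=S(\mathcal J)$, the enlarged set is realized by the preimage of $\mathcal J$ in $\mathbb Z_{tN}$. ∎

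So if the conjecture fails for $N$, it fails for every multiple of $N$.

## III. Difference Graphs That Violate Divisibility

### A. Two families of graphs

Write $\gamma=\delta_0-\delta_1$. In a product of two groups, call a set *horizontal* if its second coordinate is constant and *vertical* if its first coordinate is constant.

Let $e,k\ge2$ and $m=ek$. Let $n\ge e+k-1$ be coprime to $m$, and define
$$S(e,k,n)=\{s>1: s\mid e\ \text{ or }\ s\mid n\}\ \cup\ \{st: s\mid m,\ s\nmid e,\ 1<t\mid n\}.$$

**Lemma 4.** *The graph $\mathfrak G_{mn}(S(e,k,n))$ has clique number $n+(e-1)(k-1)$. Moreover $S(e,k,n)=S(w)$ for a nonnegative integer function $w$ on $\mathbb Z_{mn}$ that takes the value $1$, with $w\le2$ if $e\ge3$ and $w\le3$ if $e=2$.*

*Proof.* Work in $\mathbb Z_m\times\mathbb Z_n$, and consider the $k$ cosets of the subgroup of order $en$. Points in one coset are adjacent when they differ in exactly one coordinate. Points in different cosets are adjacent when their second coordinates differ.

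By (O1), a clique meets each coset in a horizontal or vertical set, and these pieces use disjoint sets of second coordinates. Suppose $j$ of the pieces are horizontal with more than one point. The clique then has at most $n+j(e-1)$ points, which gives the bound for $j<k$. For $j=k$ it has at most $ek\le n+(e-1)(k-1)$ points. The bound is attained by $k-1$ horizontal pieces of size $e$ and a vertical piece of size $n-k+1$.

Let $\beta(x)$ be $1$ for $x\equiv1\pmod e$, $-1$ for $x\equiv2\pmod e$, and $0$ otherwise. Put
$$w(x,y)=1+\alpha(x)+\beta(x)\gamma(y),\qquad
\alpha=\begin{cases}\delta_0-\delta_e,&e\ge3,\\ \delta_0+\delta_1,&e=2.\end{cases}\tag{1}$$
The stated bounds hold, and $w(m-1,2)=1$.

Consider a nontrivial character $\zeta^x\eta^y$. For $\eta=1$ the transform is $n(1-\zeta^e)$ if $e\ge3$, and $n(1+\zeta)$ if $e=2$. It vanishes exactly when $\zeta^e=1$. For $\eta\ne1$ the transform is
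$$(1-\eta)(\zeta-\zeta^2)\sum_{i=0}^{k-1}\zeta^{ei},$$
which vanishes exactly when $\zeta=1$ or $\zeta^e\ne1$. Hence $S(w)=S(e,k,n)$. ∎

**Lemma 5.** *Let $p<q<r$ and $S=\{r,pq,pr,qr\}$. Then $\mathfrak G_{pqr}(S)$ has clique number $r+1$, and $S$ is realized in $\mathbb Z_{\ell pqr}$ for every odd prime $\ell$.*

*Proof.* Use coordinates $(x,y,z)\in\mathbb Z_p\times\mathbb Z_q\times\mathbb Z_r$. Points with the same $z$ are adjacent when they differ in both $x$ and $y$. Points with different $z$ are adjacent when they agree in $x$ or in $y$. So $(1,0,0)$, $(0,1,0)$ and the points $(0,0,z)$ with $z\ne0$ form a clique of size $r+1$.

A clique with more than $r$ points contains two with the same $z$. After permuting symbols in each coordinate, these are $(1,0,0)$ and $(0,1,0)$. At most $p$ of its points have $z=0$, so some point has $z\ne0$. Every such point has $(x,y)=(0,0)$ or $(1,1)$.

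The points with $z=0$ must agree with such a point in $x$ or $y$, so there are only two of them. If both $(0,0)$ and $(1,1)$ occur among the points with $z\ne0$, those points all share one value of $z$, and there are two of them. Otherwise there are at most $r-1$. This proves the upper bound.

The function
$$w=1+\delta_0(x)-\delta_2(y)+\gamma(x)\gamma(y)\gamma(z)$$
has values in $\{0,1,2,3\}$, and $w(0,2,0)=1$. Its transform is nonzero exactly at the orders $1,p,q,pqr$. Apply Lemma 2(i). ∎

### B. Proof of necessity in Theorem 1

Every $N$ outside the list in Theorem 1 is a multiple of a number in one of the six cases below. Cases 1–3 cover $p^aq$. Cases 4 and 5 cover $p^aq^b$ with $a,b\ge2$. Case 6 covers three or more distinct primes. By Lemma 3 it suffices to treat these cases.

*Case 1: $N=p^3q$, with $p$ odd, $q>2p$ and $q\ne p^3-(p-1)^2$.* Lemma 2(i) with $\ell=p$ realizes $S(p,p,q)$. Its clique number $q+(p-1)^2$ is coprime to $q$, exceeds $p^2$, and is not $p^3$.

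*Case 2: $N=p^4q$, with $p$ odd and $q=p^3-(p-1)^2$.* Since $q-(p^2+p-1)=p(p-1)^2>0$, we may use $S(p,p^2,q)$, again with $\ell=p$. Then
$$\mu=q+(p-1)^2(p+1)=p\left(p^2+(p-1)^2\right).$$
This is coprime to $q$ and is not a power of $p$.

*Case 3: $N=16q$ with $q\ge5$.* If $q\ne7$, use $S(2,2,q)$, for which $\mu=q+1\nmid N$. On $\mathbb Z_8\times\mathbb Z_q$ put
$$w'(x,y)=\begin{cases}1+\beta(x)\gamma(y),&x=0,1,2,3,\\ 1,&x=4,5,\\ 0,&x=6,7.\end{cases}$$
Its slices of level $2$ are those of the function (1). The siblings $x=2$ and $x=6$ differ by $1-\gamma$, whose transform never vanishes. So $S(w')=S(2,2,q)$, and Lemma 2(ii) applies with $u=4$.

If $q=7$, use $S(4,2,7)$, for which $\mu=10$. The function (1) has $w(3,\cdot)\equiv1$, so Lemma 2(ii) realizes this set in $\mathbb Z_{112}$.

*Case 4: $N=p^2q^2$ with $q>2p$.* Use $S(p,p,q)$ with $\ell=q$. The clique number is coprime to $q$ and exceeds $p^2$.

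*Case 5: $N=\ell p^2q^2$, with $p<q<2p$ and $\ell\in\{p,q\}$.* For odd $\ell$, Lemma 2(i) realizes $S(p,p,q^2)$. The number $\mu=q^2+(p-1)^2$ is coprime to $q$ and lies strictly between $p^2$ and $5p^2$. It could divide $N$ only if $\mu=p^3$ and $p\le3$. But the pairs $(p,q)=(2,3)$ and $(3,5)$ give $\mu=10$ and $29$.

For $\ell=2$ we have $N=72$, which needs a separate example. Put
$$P=1+\eta^4+\eta^7,\qquad Q=\eta+\eta^3+\eta^6,\qquad R=\eta^2+\eta^5+\eta^8.$$
Let $\mathcal J\subseteq\mathbb Z_8\times\mathbb Z_9$ be the set of exponent pairs of the monomials in
$$(1+\zeta^4)(P+\zeta Q)+(1+\zeta)R+(\zeta^2+\zeta^3)(P+Q+R).$$
For $\zeta^8=\eta^9=1$ this polynomial takes the following values.

| Character | Value |
|---|---|
| $\eta=1$ | $3(1+\zeta)(1+\zeta^2)(2+\zeta^2)$ |
| $\eta$ of order $3$, $\zeta^4=1$ | $-(1-\zeta)(1-\eta)$ |
| $\eta$ of order $3$, $\zeta^4=-1$ | $3(1+\zeta)\eta^2$ |
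| $\eta$ of order $9$ | $(1+\zeta^4)(1-\zeta)(1-\eta)$ |

Hence $S(\mathcal J)=\{2,3,4,9,72\}$.

In a clique, the points with a given parity of $x$ form a horizontal or vertical set, of size at most $9$. If both parities occur, they use disjoint sets of residues of $y$ modulo $3$. One parity then uses a single residue and has at most $4$ points, and the other has at most $6$. The clique
$$\{(x,0):x\text{ even}\}\cup\{(1,y):3\nmid y\}$$
shows that $\mu=10$, which does not divide $72$.

*Case 6: $N$ is a product of four primes, at least three of them distinct.* If $N$ is odd, Lemma 5 gives an even clique number. Otherwise write $N=2pr\ell$, where $2<p<r$ and $\ell\le r$ is prime.

We claim that $S(p,2,r)$ is realized in $\mathbb Z_N$. For odd $\ell$ this is Lemma 2(i). For $\ell=2$, the function (1) equals $1$, on either coset of $\mathbb Z_p\times\mathbb Z_r$, exactly on the set
$$\{(x,y):x\ne0\}\setminus(\{1,2\}\times\{0,1\}).$$
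Let $\varepsilon$ be the indicator of this set. Its transform is $-(\zeta+\zeta^2)(1+\eta)$ when $\eta\ne1$, and $-r-2(\zeta+\zeta^2)$ when $\eta=1\ne\zeta$. At the trivial character it is positive. Since $\zeta,\eta$ have odd order and $r\ge5$, it never vanishes, and Lemma 2(ii) applies. For $p=3$ and $r=5$ this gives the example in the Introduction.

The clique number $r+p-1$ is odd and lies strictly between $r$ and $2r$. If it divides $N$, it divides $p\ell$ and exceeds both factors, so it equals $p\ell$ and $\ell$ is odd. In that event use Lemma 5 with the primes $2,p,r$ instead. The clique number $r+1=p(\ell-1)+2$ is coprime to $pr$ and exceeds $2\ell$, so it does not divide $N$. ∎

## IV. The Values of $N$ for Which Divisibility Holds

For $N=p^a$, (O2) shows that $\mu(p^i)$ equals $p\mu(p^{i-1})$ or $\mu(p^{i-1})$. So $\mu\mid N$ for every GCD-graph, as in [1]. The other cases need two small facts.

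**Lemma 6.** *Let $p<q$. The clique number of $\mathfrak G_{pq}(S)$ is $1$ if $S$ is empty and $pq$ if $S=\{p,q,pq\}$. Otherwise it is $q$ if $q\in S$ and $p$ if $q\notin S$. In every case the vertices can be partitioned into maximum cliques.*

*Proof.* Exclude the two trivial cases and work in $\mathbb Z_p\times\mathbb Z_q$. If $q\notin S$, a clique has distinct first coordinates. One of $\mathbb Z_p\times\{0\}$ and $\{(i,i):0\le i<p\}$ is a clique, and its vertical translates partition the group.

If $q\in S$, the vertical lines are cliques of size $q$. Every clique either has distinct second coordinates (when $p\notin S$) or is horizontal or vertical (when $pq\notin S$). ∎

The second fact is an inequality. For nonnegative integers with $k_1+\dots+k_p=k<2p$,
$$\sum_{j:\,k_j>0}\max(1,k_j/p)\le\min(k,p).\tag{2}$$
If no $k_j$ exceeds $p$, the left side counts the nonzero $k_j$. Otherwise $k>p$, the largest term is less than $2$, and the remaining terms total at most $k-p-1\le p-2$.

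### A. The case $N=p^aq$

Work in $\mathbb Z_{p^a}\times\mathbb Z_q$. For $1\le k\le q$, let $f_i(k)$ be the largest size of a clique that lies in the subgroup of order $p^iq$ and uses at most $k$ second coordinates. Put $f_i(0)=0$. Then $\mu=f_a(q)$. We have $f_0(k)=k$ if $q\in S$, and $f_0(k)=1$ otherwise.

The subgroup of order $p^iq$ consists of $p$ cosets of the preceding one. Points in different cosets differ by an element of order $p^i$ if their second coordinates agree, and of order $p^iq$ if they do not. Every permutation of the second coordinate is a graph automorphism. Each level $1\le i\le a$ therefore has one of four types.

| Type | $S\cap\{p^i,p^iq\}$ | $f_i(k)$ |
|---|---|---|
| E | empty | $f_{i-1}(k)$ |
| F | both | $pf_{i-1}(k)$ |
| A | $\{p^i\}$ | $\max\big(f_{i-1}(k),\,pf_{i-1}(1)\big)$ |
| B | $\{p^iq\}$ | $\max_{k_1+\dots+k_p=k}\sum_j f_{i-1}(k_j)$ |

We list the types of levels $1,\dots,a$ as a word.

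**Proposition 1.** *If $q<2p$, every GCD-graph on $\mathbb Z_{p^aq}$ has $\mu\mid p^aq$.*

*Proof.* For $1\le k\le q<2p\le p^2$, the two nontrivial steps act as follows. The last entry uses (2).

| $f(k)$ | after A | after B |
|---|---|---|
| $1$ | $p$ | $\min(k,p)$ |
| $\min(k,p)$ | $p$ | $k$ |
| $k$ | $p\max(1,k/p)$ | $k$ |
| $\max(1,k/p)$ | $p$ | $\min(k,p)$ |

So $f_a$ is $p^j$ times a function in the first column, where $j$ counts the letters A and F. The second function occurs only if the word contains B, in which case $j<a$. The fourth occurs only if it contains A, in which case $j\ge1$. In all four cases $f_a(q)$ divides $p^aq$. ∎

*Proof of Corollary 1.* Sufficiency has just been proved. Any other $N$ is a multiple of $p^2q$ with $q>2p$, of $p^2q^2$ with $p<q$, of $2pr$ with $2<p<r$, or of an odd number $pqr$. Use respectively $S(p,p,q)$, $S(p,p,q^2)$, $S(p,2,r)$ and Lemma 5. As computed in Section III-B, their clique numbers do not divide these moduli. Now apply Lemma 3. ∎

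For the rest of this section $S=S(\mathcal J)$, and slices are those of $1_{\mathcal J}$.

**Proposition 2.** *Let $N=p^aq$ with $q>2p$ and $a\le3$. If a difference graph on $\mathbb Z_N$ has $\mu\nmid N$, then $a=3$, $p$ is odd, and $\mu=q+(p-1)^2$.*

*Proof.* Deleting an E leaves $\mu$ unchanged, and deleting an F divides it by $p$. Consider the word that remains after all these deletions.

If $q\notin S$, that word is either $\mathrm A^t\mathrm B^i\mathrm A^j$, with value $p^t\max(\min(q,p^i),p^j)$, or BAB, with value $p^2$. If $q\in S$, the word $\mathrm B^i\mathrm A^j$ has value $\max(q,p^j)$. All these lead to $\mu\mid N$. Hence $q\in S$, and some A precedes some B.

Call a slice *integral* if its sum is divisible by $q$. The slice of level $0$ is constant because $q\in S$, so it is integral. At a level not of type E, Lemma 1 shows that sibling sums are congruent modulo $q$. At such a level, the children of an integral slice are integral.

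If no E occurs, all slices of level $a$ are integral and take values in $\{0,1\}$, so they are constant. Then no level has type A, a contradiction. Thus $a=3$ and the word is ABE, AEB or EAB. The value of AB is the clique number for $S(p,p,q)$, namely $q+(p-1)^2$.

It remains to exclude $p=2$.

*Case 1: ABE.* The two slices of level $1$ have constant sum and nonconstant difference, so both are nonconstant. Siblings of level $2$ differ by constants, so they too are nonconstant. They have integer means and values in $\{0,1,2\}$, so each takes both values $0$ and $2$. Siblings must then be equal, which makes level $2$ of type F, a contradiction.

*Case 2: AEB or EAB.* Two siblings of level $3$ are either equal or are the constants $0$ and $1$. The latter happens at least once, since the type is not F. So each slice of level $2$ is twice an indicator or the constant $1$, and some slice $\rho$ of level $2$ is the constant $1$. In particular, every integral slice of level $2$ is constant.

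The sibling of $\rho$ is integral. For AEB this holds because their parent is integral, and for EAB because the two have equal sums. Thus the parent of $\rho$ is constant, and hence so is the other slice of level $1$. This rules out AEB. For EAB it makes all slices of level $2$ integral, hence constant, contradicting type A at that level. ∎

This proves sufficiency for $p^2q$ and for form (e).

### B. The case $N=p^2q^2$

**Proposition 3.** *If $p<q<2p$, every difference graph on $\mathbb Z_N$, $N=p^2q^2$, has $\mu\mid N$.*

*Proof.* By Proposition 1, $\mu(p^2q)\mid p^2q$ and $\mu(pq^2)\mid pq^2$. Use coordinates $(x,y)\in\mathbb Z_{p^2}\times\mathbb Z_{q^2}$.

*Case 1: $N\notin S$.* Adjacent vertices agree modulo $p$ or modulo $q$. By (O1), $\mu=\max(\mu(p^2q),\mu(pq^2))$.

*Case 2: $N\in S$, and $S$ contains $p^2q$ or $pq^2$.* This case does not use $p<q$, so we may assume $p^2q\in S$. If $p^2\in S$, then $\mu=p\mu(pq^2)$ by (O2).

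Suppose $p^2\notin S$. Siblings of level $2$ differ by constants, so in each family they are all equal or all constant. Some family has unequal sums, so some slice of level $1$ is a constant $c$ with $0<c<p$.

If $p\in S$, every slice of level $1$ has sum $cq^2$, which is not divisible by $p$. No family can then consist of equal slices, so all slices of level $2$ are constant. Hence $S$ contains every divisor of $N$ that is divisible by $q$, and (O2) gives $\mu=q^2\mu(p^2)=pq^2$.

Now let $p\notin S$. Since one slice of level $1$ is constant, Lemma 1 shows that $pd\in S$ implies $d\in S$ for $d\in\{q,q^2\}$. So projection to $y$ maps a clique within one class modulo $p$ injectively to a clique of $\{0\}\times\mathbb Z_{q^2}$. Points in different classes modulo $p$ are adjacent exactly when their $y$-coordinates differ.

Thus $\mu$ is the largest number of points of $\mathbb Z_{q^2}$ covered by $p$ cliques. That group is partitioned into maximum cliques, which are singletons, cosets of $q\mathbb Z_{q^2}$, intervals of length $q$, or the whole group. Hence $\mu=\min(q^2,p\mu(q^2))$, which divides $N$.

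*Case 3: $N\in S$ and $p^2q,pq^2\notin S$.* Call a class modulo $pq$ a *cell*. Put $b=\mu(q)$ and $c=\mu(pq)$. By Lemma 6, $c\in\{b,pb\}$. Points that differ both modulo $p$ and modulo $q$ are adjacent, so $\mu\ge pc$.

Within a class modulo $p$, a clique can meet several cells only if $q^2\in S$. It is then vertical and has at most $b$ points per cell. Within a class modulo $q$, a clique can meet several cells only if $p^2\in S$. It is then horizontal and has at most $\mu(p)$ points per cell.

- If $q^2\notin S$, then $\mu=pc$.
- Suppose $q^2\in S$ and $p^2\notin S$. A clique then meets at most $q$ cells. If $c=b$, we get $\mu=qb$, attained in $\{0\}\times\mathbb Z_{q^2}$. If $c=pb$, a class modulo $p$ in which $k_j>0$ cells are used contributes at most $c\max(1,k_j/p)$ points. By (2), $\mu=pc$.
- Suppose $p^2,q^2\in S$ and $q\notin S$. Each class modulo $p$ contributes at most $q$ points. The clique $\{0,\dots,p-1\}\times\{0,\dots,q-1\}$ gives $\mu=pq$.
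- Suppose $p^2,q^2,q\in S$ and $p\notin S$. Each class modulo $q$ contributes at most $q$ points, and $\{0\}\times\mathbb Z_{q^2}$ is a clique. So $\mu=q^2$.

The last possibility is $p,p^2,q,q^2\in S$. Then $\Phi_p\Phi_{p^2}\Phi_q\Phi_{q^2}$ divides $\sum_{j\in\mathcal J}T^j$. Setting $T=1$ shows that $N$ divides $|\mathcal J|$. So $1_{\mathcal J}$ is constant, contrary to $p^2q\notin S$. ∎

### C. The case $N=pqr$

Here the primes are not ordered.

**Lemma 7.** *Let $S=S(\mathcal J)$ with $\mathcal J\subseteq\mathbb Z_{pqr}$.*

*(i) If $p,pqr\in S$, then $pq\in S$ or $pr\in S$.*

*(ii) If $pq,pr\in S$, then $p\in S$ or $pqr\in S$.*

*Proof.* Let $g(y,z)$, a function on $\mathbb Z_q\times\mathbb Z_r$, be the difference of two slices of level $1$.

(i) By Lemma 1, $g$ has sum zero and $g(y,z)=g(y,0)+g(0,z)-g(0,0)$. Its values lie in $\{0,\pm1\}$. If it depended on both variables, it would equal $1_U(y)-1_V(z)$ for proper nonempty sets $U,V$. Its sum would then be $r|U|-q|V|\ne0$.

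So each difference depends on at most one variable. Subtract one fixed slice from all the others. Nonzero differences of both kinds cannot occur, because their difference would depend on both variables. If all depend only on $y$, then $pr\in S$. If all depend only on $z$, then $pq\in S$.

(ii) Since $\hat g(q)=0$, the sum $\sum_z g(y,z)$ is independent of $y$. So $q$ divides the sum of $g$, and likewise $r$ does. The slice sums are thus congruent modulo $qr$ and lie in $[0,qr]$. If they are all equal, then $p\in S$. Otherwise each is $0$ or $qr$, so all slices are constant and $pqr\in S$. ∎

**Proposition 4.** *Every difference graph on $\mathbb Z_{pqr}$ has $\mu\mid pqr$.*

*Proof. Case 1: $pqr\notin S$.* If one of $pq,pr,qr$ is missing from $S$, say $qr$, then (O1) gives $\mu=\max(\mu(pq),\mu(pr))$.

Otherwise Lemma 7(ii) puts $p,q,r$ in $S$. Let $p$ be the smallest prime. The subgroup of order $qr$ is a clique. The translates of $\{(i,i,i):0\le i<p\}$ by this subgroup partition the vertices into $qr$ independent sets. Hence $\mu=qr$.

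*Case 2: $pqr\in S$, and at least two of $pq,pr,qr$ lie in $S$.* Say $pq,pr\in S$. If $p\in S$, then $\mu=p\mu(qr)$ by (O2). If not, points with different $x$ are adjacent exactly when their pairs $(y,z)$ differ. The partition in Lemma 6 then gives $\mu=\min(qr,p\mu(qr))$.

*Case 3: $pqr\in S$ and, say, $pr,qr\notin S$.* Lemma 7(i) gives $r\notin S$. If $pq\in S$, forgetting $z$ maps cliques injectively to cliques, so $\mu=\mu(pq)$. If not, Lemma 7(i) gives $S=\{pqr\}$, and $\mu=\min(p,q,r)$. ∎

This completes the proof of Theorem 1.

## V. Clique Numbers for $N=2^a3^b$

### A. Every value other than five occurs

**Lemma 8.** *Let $L=2^t3^c\ge2$, and let $n$ be odd with $L\le n\le2L+1$. Then some GCD-graph whose order has no prime factor above $3$ has clique number $n+2L$.*

*Proof.* We first build a graph with clique number $L$. On a cyclic group $K$ of order $6^t3^c$, use the orders
$$S_K=\{3^i:1\le i\le c\}\cup\{6^i3^c:1\le i\le t\}.$$
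The subgroup of order $3^c$ is a clique. Each further factor $6$ arranges six copies of the preceding graph around a hexagon, with neighboring copies completely joined. This doubles the clique number, which therefore ends at $L$. Every order in $S_K$ is divisible by $3$.

Next choose $a$ with $2^{a-1}<n<2^a$. Then
$$2^a\le2n-2<n+2L.\tag{3}$$
Write $n=1+\sum_{i\in I}2^{i-1}$ with $I\subseteq\{2,\dots,a\}$. Let $X\subseteq\mathbb Z_{2^a}$ consist of $0$ and the elements of order $2^i$ for $i\in I$. Then $|X|=n$. The element $\epsilon$ of order $2$ is not in $X$, and $X\cup\{\epsilon\}$ is invariant under adding $\epsilon$.

The vertex set is $\mathbb Z_{2^{a+t}}\times\mathbb Z_{3^{t+c+1}}$. Write $\bar x=x\bmod2^a$, and identify $K$ with $\{(x,y):\bar x=0,\ 3\mid y\}$. Join two vertices when their difference $(x,y)$ satisfies one of these conditions:

1. $3\nmid y$ and $\bar x\in X$;
2. $y=0$ and $\bar x\ne0$;
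3. $(x,y)\in K$ and its order lies in $S_K$.

Each condition depends only on the order of $(x,y)$, so this is a GCD-graph.

Take one point $(x,0)$ for each $\bar x\in X$. Add the translates by $(0,1)$ and $(0,2)$ of a maximum clique of $K$. The result is a clique of size $n+2L$.

For the upper bound, split a clique according to $y\bmod3$ into parts of sizes $c_1\ge c_2\ge c_3$. Let $X_i$ be the set of values of $\bar x$ in part $i$. Condition 1 gives $X_i-X_j\subseteq X$ for $i\ne j$.

By (O1), $\bar x$ or $y$ is constant on each part. If $\bar x$ is constant, then $c_i\le L$. If $y$ is constant, the values of $\bar x$ are distinct, because $S_K$ contains no power of $2$. In that case $c_i=|X_i|$.

*Case 1: $c_2=0$.* The size is at most $\max(L,2^a)\le n+2L$, by (3).

*Case 2: $0<c_2\le L$.* A translate of $X$ contains $X_1$, so $c_1\le n$. The size is at most $n+2L$.

*Case 3: $c_2>L$.* Now $c_1=|X_1|$ and $c_2=|X_2|$. Since $\epsilon\notin X$, the sets $X_1$ and $X_2+\epsilon$ are disjoint. If $c_3=0$, the size is at most $2^a$, and (3) applies.

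Otherwise translate so that $0\in X_3$. Both $X_1$ and $X_2+\epsilon$ then lie in $X\cup\{\epsilon\}$, so $c_1+c_2\le n+1$. The size is at most $3(n+1)/2$. This is at most $n+2L$ because $n+3\le2L+4\le4L$. ∎

Lemma 8 supplies every odd integer in $[3L,4L+1]$. The values $L=2,3,4$ cover the odd integers from $7$ to $17$. Consecutive terms of the sequence $6,8,9,12,16,18,\dots$, formed by the numbers $6\cdot2^j$, $8\cdot2^j$ and $9\cdot2^j$, have ratio at most $4/3$. These values of $L$ cover all larger odd integers.

By Corollary 2 and (O2), every odd $k\ge7$ is therefore the clique number of a difference graph with $N=2^a3^b$. The set $\mathcal J=\{0\}$ gives $1$, the set $\mathcal J=\mathbb Z_3$ gives $3$, and the example in $\mathbb Z_{72}$ gives $10$. Repeated doubling by Lemma 3 gives every remaining $k\ne5$.

### B. The value five does not occur

Suppose a GCD-graph on $\mathbb Z_N$, $N=2^a3^b$, has clique number $5$. Choose $N$ minimal, and let $C$ be a clique of size $5$. The prime power case shows that $a,b\ge1$.

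By minimality, $C$ lies in no single class modulo $2$ or modulo $3$. So $N\in S$ by (O1). Thus any two vertices that differ both modulo $2$ and modulo $3$ are adjacent.

No class modulo $6$ contains a triangle, since the triangle and its translate by $1$ would form a clique of size $6$. Choose a set $P\subseteq C$ of three points of equal parity. It must meet two or three classes modulo $3$.

*Case 1: $P$ meets three classes modulo $3$.* Choose $z\in C$ of the other parity, and $u\in P$ with $u\equiv z\pmod3$. Put $g=z-u$. A point of $P+g$ and a point of $P$ differ by $g$ or by a unit. Hence $P\cup(P+g)$ is a clique of size $6$.

*Case 2: $P=\{u,u+g,v\}$, with $6\mid g$ and $v\not\equiv u\pmod3$.* The order of $g$ is even, since otherwise $u,u+g,u+2g$ would be a triangle in one class modulo $6$.

Let $\nu(x)$ be the largest power of $2$ dividing the order of $x$, and put $d=v-u$. After exchanging $u$ and $u+g$ if necessary, we have $\nu(d)\le\nu(d-g)$. In a cyclic $2$-group, the difference of two nonzero elements of equal order has smaller order. So $\nu(d)\ne\nu(g)$, and therefore
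$$\nu(d+g)=\max(\nu(d),\nu(g))=\nu(d-g).$$
Neither $d+g$ nor $d-g$ is divisible by $3$, so these two elements have the same order. It follows that $\{u,u+g,v,v+g\}$ is a clique.

Choose a vertex $z$ of the other parity in the third class modulo $3$. Adding $z$ and $z+g$ gives a clique of size $6$.

Both cases contradict $\mu=5$. This completes the proof of Theorem 2. ∎

## VI. Conclusion and Open Problems

The divisibility conjecture of [1] holds exactly for the moduli in Theorem 1. For forms (a) and (b), divisibility holds for all GCD-graphs. For the remaining moduli on the list, it depends on the graph coming from an idempotent. When only the primes $2$ and $3$ are allowed, the one restriction on the clique number is that it is not $5$.

All our counterexamples have $\mu<|\mathcal J|$, so their signal spaces have no orthogonal interpolating basis. They do not decide Conjecture 1 of [1], which assumes such a basis, or Fuglede's conjecture for $\mathbb Z_N$.

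We leave two questions.

1. For any two primes $p,q$, is every sufficiently large integer the clique number of a difference graph on some $\mathbb Z_{p^aq^b}$? Lemma 8 relies on binary expansions, so the case of two odd primes seems to need another construction.
2. How small can $|\mathcal J|/\mu$ be when $\mu\nmid N$? Our example in $\mathbb Z_{72}$ has ratio $18/5$.

## Appendix: Proof of Lemma 1

The character $\omega_{p^i}^x\omega_d^y$ has order $p^id$. The transform of $w$ at this character is the value at $\omega_{p^i}$ of
$$W(T)=\sum_{u=0}^{p^i-1}\hat w_{i,u}(d)\,T^u\in\mathbb Q(\omega_d)[T].$$
Since $p\nmid d$, the polynomial $\Phi_{p^i}(T)=\sum_{b=0}^{p-1}T^{bp^{i-1}}$ is irreducible over $\mathbb Q(\omega_d)$. So $W(\omega_{p^i})=0$ exactly when $W$ is the product of $\Phi_{p^i}$ and a polynomial of degree less than $p^{i-1}$. This says that $\hat w_{i,u}(d)$ depends only on $u\bmod p^{i-1}$. ∎
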